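# Which Two-Sided Markets Admit a Bulow-Klemperer Theorem? An Ordinal Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaioff, Goldner, and Gonczarowski showed that when the buyers and sellers of a double auction draw their values from the same distribution, the prior-independent Buyer Trade Reduction (BTR) mechanism needs only one extra buyer to match the first-best gains from trade. They also showed that no fixed number of extra buyers suffices if the buyers merely stochastically dominate the sellers.

We ask for which pairs of distributions $k$ extra buyers suffice. For independent atomless values, and for guarantees that must hold at every market size and under every increasing rescaling of the values, we give an exact answer in the form of one inequality between the two distributions. For $k=1$ it is dominance in the reversed hazard rate order on the buyers' range, so a monotone likelihood ratio is enough. When the inequality holds, even a strongly budget-balanced mechanism achieves the guarantee. When it fails, no truthful, individually rational, deficit-free, prior-independent mechanism does, even with randomization.

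The same tools determine how many extra buyers BTR needs under stochastic dominance alone: $\Theta\big(1+m_B/(m_S+\sqrt{m_B})\big)$ for $m_S$ sellers and $m_B$ buyers. With one seller the number is $(0.804\ldots+o(1))\sqrt{m_B}$, and no mechanism of the above kind needs fewer.

## 1 Introduction

A market designer who does not know the distribution of values can sometimes compensate by attracting more participants. Bulow and Klemperer [1996] (BK) proved this for the revenue of a single-item auction. In two-sided markets there is more to compensate for, since even a fully informed designer cannot in general trade efficiently without a subsidy [Myerson and Satterthwaite, 1983]. Nevertheless, Babaioff, Goldner, and Gonczarowski [2020] (BGG) proved a two-sided BK theorem. If the buyers' distribution $F_B$ equals the sellers' distribution $F_S$, then their Buyer Trade Reduction mechanism with one extra buyer obtains the first-best gains from trade (GFT) of the original market, whatever its size.

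**Two different populations:** One might expect the theorem to become easier when the buyers' values go up. BGG found the opposite. If $F_B$ first-order stochastically dominates (FSD) $F_S$, the number of extra buyers may have to grow with the market. Is the BK theorem then an accident of exact symmetry? If it is not, *which pairs of populations admit one?*

**Ordinal assumptions:** Both $F_B=F_S$ and $F_B$ FSD $F_S$ are *ordinal* assumptions: they survive when all values are relabeled by the same increasing function. The allocations of BTR and of the first best are also unaffected by such a rescaling. We therefore look for the weakest ordinal assumption under which $k$ extra buyers suffice at every market size. Equivalently, we look for the pairs $(F_B,F_S)$ that enjoy this guarantee under every rescaling.

**Leaving the gains with the traders:** BTR sometimes charges buyers more than it pays sellers, and its GFT includes the money that the auctioneer keeps. We also ask whether more buyers are needed if the traders themselves must receive the first-best gains. For this we use the strongly budget-balanced auction SBBA of Segal-Halevi, Hassidim, and Aumann [2016], whose GFT never exceeds that of BTR.

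### 1.1 Our Results

We write $M(m_S,m_B)$ for the expected GFT of a mechanism $M$ with $m_S$ sellers and $m_B$ buyers, and $\mathrm{OPT}$ for the first best. Values are independent, and buyer values have finite mean. A mechanism is *robust* if it is prior-independent, truthful, individually rational, and free of deficit. It may be randomized and need not be anonymous.

| Market | Assumption | BGG | This paper |
|---|---|---|---|
| any size | $F_B=F_S$ | $1$ | $1$, also for SBBA if atomless |
| any size | atomless, condition (1) | not studied | at most $k$, also for SBBA |
| $(1,1)$ | FSD | between $2$ and $4$ | $2$ |
| $(1,m_B)$ | FSD | $\Omega(\log m_B)$ and $O(\sqrt{m_B})$ | $(0.804\ldots+o(1))\sqrt{m_B}$ |
| $(m_S,m_B)$ | FSD | $O(m_Sm_B)$ | $\Theta\big(1+\frac{m_B}{m_S+\sqrt{m_B}}\big)$ |

*Table 1: The number of extra buyers that BTR needs to match the first best.*

**The characterization:** For atomless distributions, we say that $F_B$ **$k$-dominates** $F_S$ if, as measures on the interval $I=\{x:0<F_B(x)<1\}$,

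$$dF_S\ \le\ F_S\cdot\big(F_B^{-1}+F_B^{-2}+\cdots+F_B^{-k}\big)\,dF_B. \tag{1}$$

The exponents denote powers. If there are densities, this compares the reversed hazard rates:

$$\frac{f_S}{F_S}\ \le\ \frac{f_B}{F_B}\left(1+\frac1{F_B}+\cdots+\frac1{F_B^{\,k-1}}\right).$$

For $k=1$ it says that $F_S/F_B$ is nonincreasing on $I$.

**Theorem 1.1** (See Theorems 3.1 and 4.1)**.** *Let $F_B$ and $F_S$ be atomless, and let $k\ge1$. If $F_B$ $k$-dominates $F_S$, then for all $m_S,m_B$ and under every rescaling,*
$$\mathrm{BTR}(m_S,m_B+k)\ \ge\ \mathrm{SBBA}(m_S,m_B+k)\ \ge\ \mathrm{OPT}(m_S,m_B).$$
*Otherwise, for every large enough $m_B$ and every robust mechanism $M$, there is a rescaling under which $M(1,m_B+k)$ is less than the GFT of a posted price with one seller and $m_B$ buyers.*

The second part concerns the whole family of rescalings. It does not assert that a pair violating (1) fails at its original scale.

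**Examples:** Condition (1) is easy to check.

- If $f_B/f_S$ is nondecreasing, one extra buyer suffices, because the likelihood ratio order implies the reversed hazard rate order [Shaked and Shanthikumar, 2007].
- If buyers are uniform on $[0,a]$ and sellers are uniform on $[0,c]$, one extra buyer suffices for all $a,c>0$.
- If $F_S=F_B^\lambda$, the least valid $k$ is $\lceil\lambda\rceil$. For $\lambda>1$ it is the *sellers* who stochastically dominate.
- If both distributions are lognormal and the sellers' logarithm has the smaller variance, some finite $k$ works, however high the sellers' median is. Indeed, the ratio of the sellers' reversed hazard rate to the buyers' is continuous and has finite limits at $0$ and $\infty$.
- If sellers are uniform on $[0,2]$ and buyers are uniform on $[0,1]\cup[2,3]$, then FSD holds, but (1) fails for every $k$.

Thus FSD is neither necessary nor sufficient. We also show that for identical atomless populations the one-buyer theorem comes from an identity: $\mathrm{SBBA}(m_S,m_B+1)=\mathrm{OPT}(m_S,m_B)$ (Proposition 3.4).

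**Stochastic dominance alone:** Let $k(m_S,m_B)$ be the least $k\ge1$ such that $\mathrm{BTR}(m_S,m_B+k)\ge\mathrm{OPT}(m_S,m_B)$ whenever $F_B$ FSD $F_S$, with atoms allowed. Determining this number was the main open problem of BGG, who also asked whether randomization helps.

**Theorem 1.2** (See Theorems 5.2 and 5.3)**.** *We have*
$$k(m_S,m_B)=\Theta\left(1+\frac{m_B}{m_S+\sqrt{m_B}}\right).$$
*Moreover, $k(1,1)=2$ and $k(1,m_B)=(0.804\ldots+o(1))\sqrt{m_B}$. With one seller, no robust mechanism matches the first best on all FSD pairs using fewer than $k(1,m_B)$ extra buyers.*

For two or more sellers, our lower bounds are proved for BTR only.

**Open Problem.** *With $m_S\ge2$ sellers, can another robust mechanism manage with substantially fewer extra buyers than BTR?*

### 1.2 Additional Related Work

**Recruitment in two-sided markets:** After BGG, the closest work is that of Cai, Liaw, Mehta, and Zhao [2024]. They show that under FSD it suffices to recruit a constant number of buyers *and* sellers. We keep the supply fixed, as BGG do. For that problem we know of no earlier size-independent bound for a general class of pairs $F_B\ne F_S$, and of no earlier improvement on the bounds of BGG in Table 1. We follow BGG in comparing both markets with the first best of the enlarged market.

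**Budget balance:** BTR and SBBA both descend from the mechanism of McAfee [1992]. Our identity for SBBA recalls the auction of Green and Laffont [1979], which balances its budget by giving up one random bidder. With known priors and no recruitment, the best Bayesian mechanism guarantees exactly half of the first-best GFT [Liu et al., 2026; Bei et al., 2026].

**Techniques:** Reversed hazard rate dominance is familiar from asymmetric auctions [Maskin and Riley, 2000]. Splitting the law of the clearing price according to the side that sets it goes back at least to Satterthwaite and Williams [1989]. Writing GFT as an integral over thresholds is standard; see McAfee [2008]. Dütting et al. [2021] show that randomized prior-free mechanisms cannot approximate welfare in bilateral trade, and Lemma 4.3 is a quantitative statement in that spirit. Nested random scales have been used to make numerical information useless in online problems; see Gravin, Sun, and Tang [2023].

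## 2 Preliminaries

### 2.1 Model

**Setting:** Each of $m_S\ge1$ sellers owns one of several identical items, and each of $m_B\ge1$ buyers wants one. Values are nonnegative and independent, with distribution functions $F_S$ and $F_B$, and $F_B$ has finite mean. The enlarged market has $n=m_B+k$ buyers, where $k\ge1$.

We order the buyers as $b^{(1)}\ge b^{(2)}\ge\cdots$ and the sellers as $s^{(1)}\le s^{(2)}\le\cdots$, with $b^{(j)}=-\infty$ beyond the last buyer. The *efficient trade size* is the largest $q$ with $b^{(q)}\ge s^{(q)}$, or $0$ if there is none. The GFT is the total value of the trading buyers minus that of the trading sellers.

**Mechanisms:** A prior-independent mechanism maps reports measurably to a random allocation and random payments. An agent's utility is her gain in value minus her payment, in expectation over the mechanism's coins. The mechanism is *robust* if at every profile truthful reporting maximizes each agent's utility, this utility is nonnegative, and the expected total payment is nonnegative. In particular, the utilities sum to at most the expected GFT.

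**Rescalings:** A *rescaling* is a continuous, strictly increasing $\varphi:[0,\infty)\to[0,\infty)$ with $\mathbb E[\varphi(b)]<\infty$ for $b\sim F_B$. A superscript $\varphi$ means that every value $x$ is replaced by $\varphi(x)$. Rescalings preserve atomlessness, FSD, and $k$-dominance.

### 2.2 Specific Mechanisms

Let $q$ be the efficient trade size. The first best, $\mathrm{OPT}$, trades the $q$ highest buyers with the $q$ lowest sellers. If $q=0$, neither BTR nor SBBA trades. If $b^{(q+1)}\ge s^{(q)}$, both make all $q$ trades at price $b^{(q+1)}$. Otherwise, in both mechanisms the $q-1$ lowest sellers sell at price $s^{(q)}$, and the buyers are treated as follows.

- In **BTR**, the $q-1$ highest buyers buy at price $b^{(q)}$.
- In **SBBA**, a uniformly random set of $q-1$ of the $q$ highest buyers buy at price $s^{(q)}$.

Both mechanisms are robust, and SBBA keeps no money. See BGG [Proposition C.1] and Segal-Halevi et al. [2016, Theorem 1 and Section 3.1]; ours is the lowest-price version of SBBA. By definition, $\mathrm{BTR}\ge\mathrm{SBBA}$.

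With one seller, a *posted price* sells to the first buyer who accepts it, provided the seller also accepts. We write $\mathrm{POST}(1,m_B)$ for the supremum of its GFT over all prices.

### 2.3 Additional Notation

For a threshold $t\ge0$, put
$$u(t)=F_B(t),\qquad p(t)=1-F_B(t),\qquad r(t)=F_S(t),\qquad w_k(u)=\sum_{i=1}^k u^{-i}.$$
Let $B_j(t)$ count the values above $t$ among the first $j$ buyers, and let $S(t)$ count the seller values at most $t$. We usually omit the argument $t$. The *gain* from recruitment and the *loss* from trade reduction at $t$ are
$$G(t)=p\sum_{j=m_B}^{n-1}\Pr[B_j<S],\qquad L(t)=\sum_{q=1}^{m_S}\Pr\big[b^{(q+1)}<s^{(q)}\le t<b^{(q)}\big],$$
where the order statistics are those of the enlarged market.

**Lemma 2.1.** *For all distributions and every rescaling $\varphi$,*
$$\mathrm{BTR}^\varphi(m_S,n)-\mathrm{OPT}^\varphi(m_S,m_B)=\int_0^\infty(G-L)\,d\varphi .$$

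*Proof.* A trade between values $s\le b$ is worth $\int\mathbf 1[s\le t<b]\,d\varphi(t)$. With $j$ buyers, the first best makes $\min\{B_j,S\}$ trades with $s\le t<b$. Buyer $j+1$ raises this number by one exactly when her value exceeds $t$ and $B_j<S$. So recruitment raises $\mathrm{OPT}^\varphi$ by $\int G\,d\varphi$. BTR drops the $q$th efficient pair exactly when $b^{(q+1)}<s^{(q)}\le b^{(q)}$, so it loses $\int L\,d\varphi$. ∎

## 3 A General Positive Result

The positive result does not require the sellers to share a distribution.

**Theorem 3.1.** *Let $F_B$ be atomless. Suppose that the sellers' values are independent, with atomless distributions that are each $k$-dominated by $F_B$. Then for all $m_S,m_B$,*
$$\mathrm{SBBA}(m_S,m_B+k)\ge\mathrm{OPT}(m_S,m_B).$$

The proof computes exactly what SBBA loses and what one more buyer adds. Let $\psi(x)=\mathbb E[(b-x)^+]$ be a buyer's expected surplus at price $x$. For $1\le q\le m_S$, let $\mu_q$ be the law of $s^{(q)}$, and put $d\nu_q=q\Pr[S=q]\,du$. Terms with a zero binomial coefficient are omitted. The next two lemmas hold for any independent atomless sellers and i.i.d. atomless buyers.

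**Lemma 3.2.**
$$\mathrm{OPT}(m_S,n)-\mathrm{SBBA}(m_S,n)=\sum_{q=1}^{m_S}\binom nq\int\psi\,p^{q-1}u^{n-q}\,d\mu_q .$$

**Lemma 3.3.** *For every $j\ge1$,*
$$\mathrm{OPT}(m_S,j+1)-\mathrm{OPT}(m_S,j)=\sum_{q=1}^{m_S}\int\psi\,p^{q-1}\left[\binom j{q-1}u^{j-q+1}\,d\mu_q+\binom jq u^{j-q}\,d\nu_q\right].$$

In Lemma 3.3, the first term is the gain when the recruit displaces a seller, and the second is the gain when she displaces a buyer. The first covers part of the loss under no assumption at all. Condition (1) makes the second cover the rest. The details are in Appendix A. For $k=1$ the computation involves no inequality.

**Proposition 3.4.** *For all atomless $F_B$ and $F_S$,*
$$\mathrm{SBBA}(m_S,m_B+1)-\mathrm{OPT}(m_S,m_B)=\int V\cdot(F_S\,dF_B-F_B\,dF_S),$$
*where*
$$V=\psi\sum_{q\ge1} q\binom{m_B}q\binom{m_S}q(pr)^{q-1}u^{m_B-q}(1-r)^{m_S-q}\ \ge0 .$$
*In particular, the difference is zero if $F_B=F_S$.*

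## 4 A Matching Negative Result

We now show that (1) is necessary even for much weaker guarantees.

**Theorem 4.1.** *For atomless $F_B,F_S$ and $k\ge1$, the following are equivalent.*

- **(a)** *$F_B$ $k$-dominates $F_S$.*
- **(b)** *For all $m_S,m_B$ and all rescalings $\varphi$, we have $\mathrm{SBBA}^\varphi(m_S,m_B+k)\ge\mathrm{OPT}^\varphi(m_S,m_B)$.*
- **(c)** *For some $m_S$ and infinitely many $m_B$, we have $\mathrm{BTR}^\varphi(m_S,m_B+k)\ge\mathrm{OPT}^\varphi(m_S,m_B)$ for all rescalings $\varphi$.*
- **(d)** *For infinitely many $m_B$, some robust mechanism $M$ satisfies $M^\varphi(1,m_B+k)\ge\mathrm{POST}^\varphi(1,m_B)$ for all rescalings $\varphi$.*

The proof, in Appendix B, has two further ingredients. The first extracts (1) from the comparison of $G$ with $L$. Intuitively, when there are many buyers, the highest one below $t$ is very close to $t$. Whether a seller lies between her and $t$ then depends on the reversed hazard rates at $t$, which FSD does not control.

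**Lemma 4.2.** *Fix atomless $F_B,F_S$, and fix $m_S$ and $k$. If for infinitely many $m_B$ we have $G\ge L$ everywhere, then $F_B$ $k$-dominates $F_S$.*

The second ingredient passes from BTR to all robust mechanisms. With one seller, BTR gives up a trade when only one buyer outbids the seller. Other mechanisms may trade in this situation, but only rarely on a logarithmic scale.

**Lemma 4.3.** *Consider a robust mechanism with one seller. Fix the reports of all buyers except buyer $i$, and suppose that they are at most $c$, where $c>0$. Let $x(s,b)$ be the probability that buyer $i$ gets the item when she reports $b$ and the seller reports $s$. Then for every $K\ge1$,*
$$\int_{2c}^\infty x(s,Ks)\,\frac{ds}s\le2K .$$

A random rescaling that hides the scale therefore removes any advantage over BTR.

**Proposition 4.4.** *Let $m_S=1$, and suppose that $G(t)<L(t)$ for some $t$. Then for every robust mechanism $M$ there is a bounded rescaling $\varphi$ with*
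$$M^\varphi(1,m_B+k)<\mathrm{POST}^\varphi(1,m_B).$$

## 5 Stochastic Dominance Alone

In this section $F_B$ FSD $F_S$, that is, $F_B\le F_S$ pointwise, and atoms are allowed. The proofs are in Appendix C. Both upper bounds rest on the following estimate.

**Lemma 5.1.** *Let $\pi_{q,d}=\Pr[B_n=q]\Pr[S=d]$. Then at every threshold,*
$$L\le\sum_{1\le q\le d}\pi_{q,d}\left[\frac qn+\Big(1-\frac qn\Big)\min\Big\{1,\frac{d\,p}{d-q+1}\Big\}\right].$$

### 5.1 One Seller and Many Buyers

**Theorem 5.2.** *Let $m_B,k\ge1$, and consider the condition*
$$(m_B+k-1)(1-y)\le\sum_{i=1}^{k-1}y^{-i}\quad\text{for all }y\in(0,1). \tag{2}$$
*If it holds, then $\mathrm{BTR}(1,m_B+k)\ge\mathrm{OPT}(1,m_B)$ for every FSD pair. If it fails, then every robust mechanism $M$ has $M(1,m_B+k)<\mathrm{POST}(1,m_B)$ for some atomless FSD pair.*

*Consequently, $k(1,m_B)=2$ for $m_B\le3$, and $k(1,m_B)=(\gamma+o(1))\sqrt{m_B}$, where*
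$$\gamma=\max_{z>0}\frac z{\sqrt{e^z-1}}=0.804\ldots$$

### 5.2 Many Sellers and Many Buyers

The upper bound of BGG grows with the number of sellers. The true order of magnitude falls once $m_S$ exceeds $\sqrt{m_B}$.

**Theorem 5.3.** *We have $\mathrm{BTR}(m_S,m_B+k)\ge\mathrm{OPT}(m_S,m_B)$ for every FSD pair if*
$$\text{(i)}\ \ k\ge4+\frac{2(m_B+k)}{m_S}\qquad\text{or}\qquad\text{(ii)}\ \ \lfloor k/2\rfloor^2>12(m_B+k).$$
*The inequality fails for some FSD pair if $4k(2k+m_S)<m_B$. Hence $k(m_S,m_B)=\Theta\big(1+m_B/(m_S+\sqrt{m_B})\big)$.*

## 6 Concluding Remarks

Among ordinal assumptions on atomless distributions, $k$-dominance is the weakest under which $k$ extra buyers suffice at every market size. For this guarantee, insisting on strong budget balance costs nothing, and allowing arbitrary robust mechanisms gains nothing.

Besides the open problem above, it would be interesting to characterize the good pairs at a fixed scale. The rescalings in Proposition 4.4 grow extremely fast, so a designer with rough knowledge of the scale may need fewer buyers.

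## A Missing Proofs from Section 3

Throughout the appendices we abbreviate $m=m_B$ and $\ell=m_S$. In this appendix ties have probability zero.

*Proof of Lemma 3.2.* SBBA drops a trade if and only if, for some $q\ge1$, exactly $q$ buyers have values above $s^{(q)}$. These events are disjoint, because each makes $q$ the efficient trade size. Given $s^{(q)}=x$, the $q$th event has probability $\binom nq p(x)^qu(x)^{n-q}$. The excluded buyer is then distributed as $F_B$ conditioned to exceed $x$, so the expected loss is $\psi(x)/p(x)$. Integrating over $x$ and summing over $q$ gives the formula. ∎

*Proof of Lemma 3.3.* The first best leaves the items with the $\ell$ highest-value agents. Let $P$ be the $\ell$th highest value among the sellers and the first $j$ buyers. Buyer $j+1$ adds $\mathbb E[\psi(P)]$, so it remains to find the law of $P$.

We have $P=s^{(q)}$ if and only if exactly $q-1$ buyers are above $s^{(q)}$. This contributes $\binom j{q-1}p^{q-1}u^{j-q+1}\,d\mu_q$.

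A given buyer's value equals $P$ if and only if, for some $1\le q\le\ell$, exactly $q$ sellers are below her and exactly $q-1$ other buyers are above her. Summed over the $j$ buyers, this contributes
$$j\binom{j-1}{q-1}p^{q-1}u^{j-q}\Pr[S=q]\,du=\binom jq p^{q-1}u^{j-q}\,d\nu_q .\qquad∎$$

*Proof of Theorem 3.1.* Let $F_i$ be the distribution of seller $i$. Let $a_i(x)$ be the probability that exactly $q-1$ of the other sellers have values at most $x$. Then $d\mu_q=\sum_ia_i\,dF_i$ and $\sum_ia_iF_i=q\Pr[S=q]$. Applying (1) to each $F_i$ gives
$$d\mu_q\le w_k(u)\,d\nu_q\quad\text{on }I. \tag{3}$$

Sum Lemma 3.3 over $j=m,\dots,n-1$ and subtract Lemma 3.2. Since $u^{j-q+1}\ge u^{n-q}$ and $\sum_j\binom j{q-1}=\binom nq-\binom mq$, we obtain
$$\mathrm{SBBA}(\ell,n)-\mathrm{OPT}(\ell,m)\ge\sum_{q=1}^\ell\int\psi\,p^{q-1}\left[\sum_{j=m}^{n-1}\binom jq u^{j-q}\,d\nu_q-\binom mq u^{n-q}\,d\mu_q\right].$$
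The negative term is present only for $q\le m<n$. It vanishes outside $I$, because $u^{n-q}=0$ where $u=0$, and $\psi=0$ where $u=1$. On $I$ we use $\binom jq\ge\binom mq$ and $\sum_ju^{j-q}=u^{n-q}w_k(u)$. The right-hand side is therefore at least
$$\sum_{q=1}^{\min\{\ell,m\}}\binom mq\int_I\psi\,p^{q-1}u^{n-q}\big(w_k(u)\,d\nu_q-d\mu_q\big),$$
which is nonnegative by (3). ∎

*Proof of Proposition 3.4.* Subtract Lemma 3.2 with $n=m+1$ from Lemma 3.3 with $j=m$. By Pascal's rule, the result is
$$\sum_q\binom mq\int\psi\,p^{q-1}u^{m-q}(d\nu_q-u\,d\mu_q).$$
For i.i.d. sellers, $d\nu_q-u\,d\mu_q=q\binom\ell q r^{q-1}(1-r)^{\ell-q}(r\,du-u\,dr)$. ∎

## B Missing Proofs from Section 4

For atomless distributions, conditioning on $s^{(q)}$ gives
$$L(t)=\sum_{q=1}^\ell\binom nq p(t)^q\int_0^tu^{n-q}\,d\mu_q . \tag{4}$$

### B.1 Proof of Lemma 4.2

Let $R=r^\ell$ be the distribution function of the highest seller value. Fix $x<y<y'$ in $I$ with $u(y)<u(y')$. On $[x,y']$ both $u$ and $p$ are bounded away from zero, and the $O(1/n)$ terms below are uniform on this interval.

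For $m\le j<n$ we have $\Pr[B_j\le\ell-2]=O(1/n)\Pr[B_j=\ell-1]$. Since $\Pr[S=\ell]=R$, it follows that
$$\Pr[B_j<S]\le\big(R+O(1/n)\big)\binom{n-1}{\ell-1}p^{\ell-1}u^{j-\ell+1}.$$
Summing over $j$ gives
$$G\le\big(R+O(1/n)\big)\,\frac\ell n\binom n\ell p^\ell u^{n-\ell+1}w_k(u).$$
We bound $L$ from below by the term $q=\ell$ of (4). Then $G\ge L$ implies, for $t\in[x,y']$,
$$\int_0^t\frac{n\,u(z)^{n-\ell}}{u(t)^{n-\ell+1}}\,dR(z)\le\ell\big(R(t)+O(1/n)\big)w_k(u(t)).$$

Integrate this against $du(t)$ over $[x,y']$, exchange the integrals on the left, and keep only $z\in[x,y]$. For each such $z$, the inner integral over $t\in[z,y']$ equals
$$\frac n{n-\ell}\left(1-\Big(\frac{u(z)}{u(y')}\Big)^{n-\ell}\right),$$
which tends to $1$ uniformly in $z$. Letting $m\to\infty$ along the given sequence, we get
$$R(y)-R(x)\le\ell\int_x^{y'}R\,w_k(u)\,du.$$
Since $u$ is continuous, we can choose $y'$ with $u(y')$ arbitrarily close to $u(y)$. Hence $dR\le\ell R\,w_k(u)\,du$ on $I$.

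Let $W$ be an antiderivative of $w_k$. By the product rule, $Re^{-\ell W(u)}=(re^{-W(u)})^\ell$ is nonincreasing on $I$. So $re^{-W(u)}$ is nonincreasing, and a second use of the product rule gives (1). ∎

### B.2 Proof of Lemma 4.3

Let $U(b)$ be the utility of buyer $i$ when her value is $b$ and the seller's value is $c$. By truthfulness, $U$ is convex and $1$-Lipschitz, with $U'(b)=x(c,b)$ almost everywhere.

Take $b\ge2Kc$ and $s=b/K$. A seller of value $s$ gets nonnegative utility by reporting $s$. A seller of value $c$ who reports $s$ therefore gets at least $(s-c)x(s,b)\ge\frac s2x(s,b)$, and she gets at least this much by reporting truthfully.

At the profile $(c,b)$, a sale to any other buyer creates no positive gain, so the expected GFT is at most $b\,x(c,b)$. The utilities are nonnegative and sum to at most the expected GFT. Thus
$$U(b)+\frac b{2K}\,x(b/K,b)\le b\,x(c,b).$$
It follows that $0\le U(b)/b\le1$ and that, almost everywhere,
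$$\Big(\frac{U(b)}b\Big)'=\frac{b\,x(c,b)-U(b)}{b^2}\ge\frac{x(b/K,b)}{2Kb}.$$
Integrate over $b\ge2Kc$ and substitute $b=Ks$. ∎

### B.3 Proof of Proposition 4.4

All events below refer to the values before rescaling. Since $n\ge2$, we have $L(0)=0$, so $t>0$. Let $\mathcal E$ be the event that $b^{(1)}>t$ and $s\le\min\{t,b^{(2)}\}$. Put
$$\alpha=\Pr[\mathcal E]=r(1-u^n)-L(t),\qquad \alpha^*=r(1-u^m)=r(1-u^n)-G(t),$$
and let $\varepsilon=(\alpha^*-\alpha)/6>0$.

For a positive integer $T$, put $\eta=t/T$. Let $\mathcal N$ be the event that some value lies in $(t,t+\eta)$ or that $0<s-b^{(2)}<2\eta$. These events decrease to the empty set as $T$ grows. Fix $T$ with $\Pr[\mathcal N]\le\varepsilon$.

**A random rescaling:** Choose a continuous, strictly increasing $g:[0,\infty)\to[\varepsilon/2,1]$ with $g(t)=\varepsilon$ and $g(t+\eta)=1-\varepsilon$. For $1\le j\le T$, let $h_j$ be $0$ up to $(j-1)\eta$, be $1$ from $j\eta$ on, and be linear in between. For $j=T,T-1,\dots,1$, in this order, define
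$$K_j=\frac2\varepsilon\exp\Big(\sum_{i>j}(1+\Lambda_i)\Big),\qquad \Lambda_j=\frac{2K_j}\varepsilon .$$
Draw $Z_j$ uniformly from $[1,1+\Lambda_j]$, independently of each other and of the values. Set
$$\varphi=g\cdot\exp\Big(\sum_jZ_jh_j\Big),\qquad D=\exp\Big(\sum_jZ_j\Big).$$
Then $\varphi$ is a bounded rescaling. It satisfies $\varphi\le\varepsilon D$ on $[0,t]$, and $(1-\varepsilon)D\le\varphi\le D$ on $[t+\eta,\infty)$.

**The posted price:** With probability at least $\alpha^*-\varepsilon$, we have $s\le t$ and one of the $m$ original buyers has value at least $t+\eta$. Posting the price $\varphi(t+\eta)$ therefore shows that, for every $Z$,
$$\mathrm{POST}^\varphi(1,m)/D\ge(1-2\varepsilon)(\alpha^*-\varepsilon)\ge\alpha^*-3\varepsilon .$$

**The mechanism:** The GFT of $M$ never exceeds $D$. We claim that for each profile outside $\mathcal E\cup\mathcal N$, the expectation of $\mathrm{GFT}/D$ over $Z$ and the mechanism's coins is at most $\varepsilon$.

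If $b^{(1)}\le t$ or $s\ge t+\eta$, no trade is worth more than $\varepsilon D$. The only other case is
$$b^{(2)}+2\eta\le s\le t<b^{(1)}.$$
Here some $j\le T$ satisfies $b^{(2)}\le(j-1)\eta$ and $j\eta\le s$. Condition on all $Z_i$ with $i\ne j$. Three facts follow from the definition of $\varphi$.

- The rescaled values of all buyers but the highest do not depend on $Z_j$. Their maximum is $c=\varphi(b^{(2)})>0$.
- The seller's rescaled value is $ae^{Z_j}$ for a constant $a\ge c$, so it exceeds $2c$.
- The ratio $K=\varphi(b^{(1)})/\varphi(s)$ does not depend on $Z_j$, and $1\le K\le K_j$.

By Lemma 4.3, the highest buyer receives the item with probability
$$\frac1{\Lambda_j}\int_1^{1+\Lambda_j}x(ae^z,Kae^z)\,dz\le\frac{2K}{\Lambda_j}\le\varepsilon .$$
A sale to any other buyer has negative gain. This proves the claim.

Averaging over profiles gives
$$\mathbb E_Z\big[M^\varphi(1,n)/D\big]\le\alpha+2\varepsilon<\alpha^*-3\varepsilon.$$
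So some realization of $Z$ yields the required rescaling. ∎

### B.4 Proof of Theorem 4.1

Theorem 3.1 gives (a) ⇒ (b), because (1) is preserved by rescaling. Statement (b) implies (c) and (d), because $\mathrm{BTR}\ge\mathrm{SBBA}$ and $\mathrm{OPT}\ge\mathrm{POST}$.

Assume (c), and take one of the given values of $m_B$. By (4), $G-L$ is bounded and continuous. If it were negative somewhere, it would be bounded away from zero and negative on an interval. A bounded rescaling with nearly all of its increase on that interval would contradict (c), by Lemma 2.1. So $G\ge L$ everywhere, and Lemma 4.2 gives (a).

Assume (d). By Proposition 4.4, $G\ge L$ everywhere for $m_S=1$ and each of the given values of $m_B$. Again Lemma 4.2 gives (a). ∎

## C Missing Proofs from Section 5

### C.1 Proof of Lemma 5.1

The $q$th event in the definition of $L$ implies $B_n=q\le S$. Condition on $B_n=q$ and $S=d\ge q$. We must bound the probability that $s^{(q)}>b^{(q+1)}$. For $q=n$ the claimed bound is $1$, so assume $q<n$.

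The $n-q$ buyers with values at most $t$ are i.i.d. with distribution function $F_B(x)/u$ on $[0,t]$. The $d$ sellers with values at most $t$ are i.i.d. with distribution function
$$F_S(x)/r\ \ge\ F_B(x)\ =\ u\cdot\big(F_B(x)/u\big).$$
So we may raise these sellers' values, by a coupling, until each is independently a draw from the buyers' conditional distribution with probability $u$, and equal to $t$ with probability $p$. This only makes the event more likely. Call sellers of the first kind *ordinary*.

Let $\lambda$ be the probability that fewer than $q$ sellers are ordinary. In that case at least $d-q+1$ are not, so Markov's inequality gives $\lambda\le d\,p/(d-q+1)$. If at least $q$ are ordinary, the event requires one of the first $q$ ordinary sellers to strictly exceed all $n-q$ buyers. By symmetry this has probability at most $q/n$. The total is at most $\lambda+(1-\lambda)q/n$, as claimed. ∎

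### C.2 Proof of Theorem 5.2

With one seller, $L=0$ if $u\in\{0,1\}$. For $0<u<1$, the definition of $G$ and Lemma 5.1 give
$$G=rp\,u^{n-1}\sum_{i=0}^{k-1}u^{-i},\qquad L\le rp\,u^{n-1}\big(1+(n-1)p\big).$$
Thus (2) implies $G\ge L$, and Lemma 2.1 applies.

Suppose that (2) fails at $y$, and take $t\in(y,1)$. Let $F_B$ be uniform on $[0,1]$. Let $F_S$ have density $1$ on $[0,y]$ and spread its remaining mass uniformly over $[y,t]$. This is an FSD pair. By (4),
$$L(t)\ge(1-t)\,y^{n-1}\big(1+(n-1)(1-y)\big),\qquad\text{while}\qquad G(t)=(1-t)\,t^{n-1}\sum_{i=0}^{k-1}t^{-i}.$$
For $t$ close to $y$ we have $G(t)<L(t)$. Proposition 4.4 now supplies the required pair.

Condition (2) is equivalent to
$$m+k-1\le H_k:=\inf_{0<y<1}\frac{y^{-(k-1)}-1}{(1-y)^2}.$$
We have $H_1=0$ and $H_2=4$, which gives $k(1,m)=2$ for $m\le3$. Since $k=1$ always fails and a mechanism may ignore a buyer, no robust mechanism succeeds without extra buyers either.

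The inequality $y^{-(k-1)}\ge e^{(k-1)(1-y)}$ gives $H_k\ge(k-1)^2/\gamma^2$. Taking $y=1-z/(k-1)$, where $z$ attains the maximum defining $\gamma$, gives $H_k\le(1+o(1))k^2/\gamma^2$. The asymptotic formula follows. ∎

### C.3 Proof of Theorem 5.3

For the upper bounds it suffices, by Lemma 2.1, to show $G\ge L$ at each threshold. Write $\beta_q=\Pr[B_n=q]$, $\sigma_d=\Pr[S=d]$, and
$$A=p\Pr[B_{n-1}<S].$$
Since $B_j\le B_{n-1}$ for $j<n$, we have $G\ge kA$. We will use the identities
$$p\Pr[B_{n-1}=q-1]=\frac qn\,\beta_q,\qquad u\Pr[B_{n-1}=q]=\Big(1-\frac qn\Big)\beta_q . \tag{5}$$

**Condition (i):** We need three estimates of $A$:
$$A=\sum_{1\le q\le d}\pi_{q,d}\,\frac qn,\qquad A\ge\sum_{1\le q<d}\pi_{q,d}\Big(1-\frac qn\Big)p,\qquad A\ge\sum_{1\le q\le d}\pi_{q,d}\Big(1-\frac qn\Big)\Big(1-\frac d\ell\Big). \tag{6}$$
The first two follow from (5) and $u\le1$. For the third, start from
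$$A\ge\sum_{1\le q\le d<\ell}p\,\sigma_{d+1}\Pr[B_{n-1}=q].$$
By FSD, $p\ge1-r$ and $r\ge u$. So for $d<\ell$,
$$p\,\sigma_{d+1}\ge(1-r)\sigma_{d+1}=\frac{\ell-d}{d+1}\,r\sigma_d\ge\Big(1-\frac d\ell\Big)u\,\sigma_d ,$$
and (5) completes the estimate.

Now consider the minimum in Lemma 5.1. If $d\ge2q$, it is at most $2p$. If $d<2q$, it is at most $1\le(1-d/\ell)+2q/\ell$. By (6),
$$L\le A+2A+A+\frac{2n}\ell A\le kA\le G .$$

**Condition (ii):** Let $h=\lfloor k/2\rfloor$ and $\tau_q=\Pr[S\ge q]$. Since $d/(d-q+1)\le q$, Lemma 5.1 gives
$$L\le\sum_{q\ge1}\tau_q\beta_q\min\Big\{1,\ \frac qn(1+np)\Big\}.$$
By the first formula in (6), the terms with $q\ge n/h$ sum to at most $hA\le G/2$.

Let $q<n/h$ and $0\le i<h$. Given $B_{n-1}=q-1$, a union bound shows that the last $i$ of these $n-1$ buyers all have values at most $t$ with probability at least $1-i\frac{q-1}{n-1}\ge1-i/h$. Hence
$$u^i\Pr[B_{n-1-i}=q-1]\ge(1-i/h)\Pr[B_{n-1}=q-1].$$
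Multiply by $1+ip$ and use $(1+ip)u^i\le1$. Since $G=\sum_q\tau_q\sum_{j=m}^{n-1}p\Pr[B_j=q-1]$, this gives
$$G\ge\sum_{q<n/h}\tau_q\beta_q\,\frac qn\sum_{i=0}^{h-1}\Big(1-\frac ih\Big)(1+ip).$$
The inner sum equals $\frac{h+1}2+\frac{h^2-1}6p$, which is at least $2(1+np)$ by (ii). So the terms with $q<n/h$ also sum to at most $G/2$.

**The lower bound:** We use two-point distributions of the kind used by BGG, with different parameters. Let $p=1/(2k)$ and $u=1-p$. Every value is $0$ with probability $u$. Otherwise it is $1$ for a seller and $H>1$ for a buyer.

For $t\in[1,H)$ we have $S=\ell<n$. The term $q=\ell$ of $L$, together with $u^{-\ell}\ge1+\ell p$, gives
$$L\ge\beta_\ell(1-u^\ell)\ge\beta_\ell\,\frac{\ell}{2k+\ell}.$$
The hypothesis $4k(2k+\ell)<m$ implies $\ell\le mp/2$. So for $1\le i\le\ell$,
$$\frac{\Pr[B_m=i-1]}{\Pr[B_m=i]}=\frac{iu}{(m-i+1)p}\le\frac\ell{mp}\le\frac12 .$$
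Also, $\beta_\ell\ge u^k\Pr[B_m=\ell]\ge\frac12\Pr[B_m=\ell]$. Therefore
$$G\le kp\Pr[B_m<\ell]\le kp\cdot\frac{2\ell}{mp}\cdot2\beta_\ell=\frac{4k\ell}m\,\beta_\ell<L .$$
Thus $G-L$ is a negative constant on $[1,H)$. It is constant on $[0,1)$ and zero from $H$ on, and neither constant depends on $H$. For large $H$, Lemma 2.1 gives $\mathrm{BTR}(\ell,n)<\mathrm{OPT}(\ell,m)$.

**The order of growth:** Condition (ii) holds for $k=2\lceil\sqrt{12m}\,\rceil+50$. If $\ell\ge4$, condition (i) holds for $k=\lceil8+4m/\ell\rceil$. If $\ell\le3$, then $\sqrt m\le3m/\ell$. Hence $k(\ell,m)=O(1+\min\{\sqrt m,\,m/\ell\})$.

Conversely, $k=k(\ell,m)$ satisfies $k\ge1$ and $4k(2k+\ell)\ge m$, so $k\ge\min\{\sqrt m/4,\ m/(8\ell)\}$. Finally, $\min\{\sqrt m,\,m/\ell\}$ is within a factor of $2$ of $m/(\ell+\sqrt m)$. ∎
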